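# The Price of Projection in Asynchronous Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Online convex optimization algorithms for delayed feedback can handle constraints at no extra cost. We show that this fails when each prediction may depend on its own arbitrary subset of the past gradients, and we determine how far the constraint must then be relaxed. We construct feedback schedules on which plain unprojected gradient descent has sublinear regret, while every forecaster with bounded predictions has linear regret, even in one dimension. More precisely, suppose that predictions may be $\Lambda$ times larger than the comparators. On every schedule of $n$ rounds, the minimax regret is at most a constant times its unconstrained value plus $O(n\log^2 n/\Lambda)$, and the exponent of $\Lambda$ is optimal. Any diverging $\Lambda$ preserves learnability, but no constant $\Lambda$ does so on all schedules. The ratio of constrained to unconstrained regret can be polynomial in $n$. On fixed networks it can be polynomial in the number of agents at arbitrarily long horizons.

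## 1 Introduction

In sequential online learning, a constraint on the predictions is enforced by a projection, and the regret bound survives. Whether it also survives asynchrony has been a recurring question. The delay-adaptive analysis of McMahan and Streeter (2014) needed unconstrained updates. Joulani, György, and Szepesvári (2016) removed this restriction by writing the delayed regret as a non-delayed regret plus a prediction drift, and bounding the drift with or without projection. Later bounds for multi-agent systems likewise treat the two cases alike (Hsieh et al. 2022).

These results suggest that projection is free under any pattern of asynchrony. We show that it is not, and that the obstacle is one of information. To account for the constraint, a forecaster needs to know which earlier updates were cut off by it. Under ordinary delays this can be recomputed from the gradients received. When a round sees a gradient without seeing what preceded it, the missing information can make learning impossible.

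Section 2 defines the game, and Section 3 summarizes the results and earlier work. Section 4 treats unconstrained forecasters and the cases where projection is free. Section 5 gives upper bounds for all schedules, and Section 6 gives the lower bounds. Section 7 lists open questions.

### 1.1 Notation and definitions

We write $g_{1:n}=\sum_{t=1}^n g_t$. The all-ones matrix is $J$, and $A\succeq B$ means that $A-B$ is positive semidefinite. A *sign* is a $\{-1,1\}$-valued random variable. For $\rho\in(0,1)$ and independent standard normal variables $Z,Z'$, let
$$T_\rho F(z)=\mathbb E\,F\big(\rho z+\sqrt{1-\rho^2}\,Z'\big),\qquad \|F\|_1=\mathbb E|F(Z)|.$$
The operator $T_\rho$ is a contraction in $\|\cdot\|_1$.

## 2 Problem setting

A *schedule* is a sequence of sets $S_t\subseteq\{1,\dots,t-1\}$, $t=1,\dots,n$, listing the feedback available in each round (cf. Hsieh et al. 2022). Rounds $s<t$ are *adjacent* if $s\in S_t$. The schedule is *transitive* if $s\in S_t$ implies $S_s\subseteq S_t$. Delays $\tau_1,\dots,\tau_n$ give the transitive schedule $S_t=\{s:s+\tau_s<t\}$. Non-transitive schedules arise when agents lose messages or hear only from their neighbors.

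> The schedule is announced. The environment secretly fixes $g_1,\dots,g_n\in[-1,1]$.
>
> **For** $t=1,\dots,n$:
> 1. A prediction $x_t\in[-\Lambda,\Lambda]$ is computed from $(g_s)_{s\in S_t}$.
> 2. The loss $g_tx_t$ is charged.
>
> **Goal:** keep $R_n=\sum_t g_tx_t-\min_{|x|\le1}\sum_t g_tx=\sum_t g_tx_t+|g_{1:n}|$ small.

Figure 1: Asynchronous prediction with range $\Lambda\ge 1$.

Let $V_\Lambda$ be the minimax regret of this game. Thus $V_1$ is the value of the constrained problem, which is prediction with two experts. The value $V_\infty$ allows unconstrained predictions against the same comparators. Randomization, even if shared between rounds, does not help, since a prediction can be replaced by its mean.

Lower bounds on $V_1$ transfer, after scaling, to every compact convex decision set with more than one point, by taking all gradients along one line. Upper bounds extend to 1-Lipschitz convex losses on $\mathbb R$ when $g_t$ is a subgradient at $x_t$.

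## 3 Contributions and related work

Our first contribution determines the worst-case price of bounded predictions. It has two parts.

**1- Upper bounds for every schedule.** Theorem 1 shows that
$$V_\Lambda\le 3V_\infty+n\lceil\log_2n\rceil^2/\Lambda .$$
It also shows that $V_\infty=o(n)$ implies $V_\Lambda=o(n)$ whenever $\Lambda\to\infty$, however slowly.

**2- Lower bounds for every forecaster.** For each $\gamma>0$, Theorem 2 gives a constant $c>0$ and arbitrarily long schedules with
$$V_\infty\le n\,e^{-(\log n)^c}\qquad\text{and}\qquad V_\Lambda\ge c\,n/\Lambda^{1+\gamma}\quad\text{for all }\Lambda\ge1 .$$
On other schedules, $V_1/V_\infty\ge n^{1/80-o(1)}$. In both cases the unconstrained bound is attained by summing the visible gradients.

Our second contribution applies these results to two questions from the literature.

**Projection under asynchrony.** Cutkosky and Orabona (2018) reduce constrained to unconstrained online learning in the sequential setting. Under asynchrony, the bounds of Joulani, György, and Szepesvári (2016), Hsieh et al. (2022), and Ryabchenko, Attias, and Roy (2026) all allow constraints. They depend on delays or on counts of unavailable gradients, and do not compare $V_1$ with $V_\infty$. Theorem 2 shows that no general reduction exists if only gradients are exchanged. One additional bit per gradient restores it (Proposition 1).

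**Problem posed by Cesa-Bianchi, Cesari, and Monteleoni (2020).** These authors study agents who share losses with their neighbors in a network. They prove linear regret for agents who ignore the network structure. They ask whether informed agents can achieve $O(\sqrt{\alpha n})$ regret under adversarial activations, where $\alpha$ is the independence number. Theorem 3 rules this out by a polynomial factor, even if $\alpha$ is replaced by the larger Lovász number.

A recent preprint, *The Direction of Feedback Can Determine Online Learnability* (2026), also considers decisions that observe only some other rounds. We had access to only part of it and make no detailed comparison. By Lemma 1, an example in which reversing the feedback destroys learnability would also separate $V_1$ from $V_\infty$. We therefore claim no priority for the bare existence of a gap at $\Lambda=1$.

Several tools are borrowed. The semidefinite program in Section 4 belongs to the theory of orthonormal representations (Lovász 1979; Balla, Letzter, and Sudakov 2020). Lemma 2 optimizes over the theta body of Grötschel, Lovász, and Schrijver (1986), and Theorem 1 uses the classical Rademacher–Menshov dyadic decomposition. Our graphs are sparsified relatives of the short-code graphs of Barak et al. (2015). That $T_\rho$ has negative eigenvalues on $L^1$ is known from the spectral theory of the Ornstein–Uhlenbeck semigroup (Davies and Simon 1986). We prove the quantitative form that we need.

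## 4 Unconstrained forecasters and free projection

Call a symmetric $n\times n$ matrix $B$ *admissible* if $B\succeq J$ and $B_{st}=0$ for all distinct non-adjacent $s,t$. Let $\Gamma^2$ be the smallest trace of an admissible matrix.

**Lemma 1.** *If $B$ is admissible and $\eta=1/\sqrt{\operatorname{tr}B}$, the forecaster $x_t=-\eta\sum_{s\in S_t}B_{ts}g_s$ has regret at most $\sqrt{\operatorname{tr}B}$. Moreover, $\frac2\pi\Gamma\le V_\infty\le\Gamma$.*

*Proof.* We have
$$\sum_t g_tx_t=-\frac\eta2\Big(g^\top Bg-\sum_tB_{tt}g_t^2\Big)\le-\frac\eta2g_{1:n}^2+\frac\eta2\operatorname{tr}B .$$
Adding $|g_{1:n}|$ gives $R_n\le\frac1{2\eta}+\frac\eta2\operatorname{tr}B=\sqrt{\operatorname{tr}B}$.

By semidefinite duality, $\Gamma^2$ is the maximum of $\sum_{s,t}K_{st}$ over $K\succeq0$ with unit diagonal and zeros on adjacent pairs. Both programs are strictly feasible, so both optima are attained.

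Let $(Z_t)$ be centered Gaussian with an optimal covariance $K$. Put $W=Z_{1:n}/\Gamma$ and $c_t=\mathbb E Z_tW$, so that $c_{1:n}=\Gamma$. Take $g_t=\operatorname{sign}(c_t)\operatorname{sign}(Z_t)$, where $\operatorname{sign}(0)=1$. Each $g_t$ has mean zero and is independent of $(g_s)_{s\in S_t}$. Hence, for every forecaster,
$$\mathbb ER_n=\mathbb E|g_{1:n}|\ge\mathbb E[\operatorname{sign}(W)g_{1:n}]=\frac2\pi\sum_t\arcsin|c_t|\ge\frac2\pi\Gamma.\qquad\square$$

The next observation is a one-dimensional variant of the reduction of Cutkosky and Orabona (2018). It explains why projection is harmless under ordinary delays.

**Proposition 1.** *If each round may attach one bit to its gradient, regret $V_\infty$ is achievable with predictions in $[-1,1]$. On a transitive schedule no bits are needed, and $V_1=V_\infty$.*

*Proof.* Run an optimal unconstrained forecaster on the gradients $b_sg_s$, and let $y_t$ be its prediction. Predict the projection $x_t$ of $y_t$ onto $[-1,1]$, and attach the bit $b_t=\mathbb I\{g_t(y_t-x_t)\ge0\}$.

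If $b_t=0$, then $x_t$ minimizes $g_tx$ over $[-1,1]$. So for either value of $b_t$ and all $|x|\le1$,
$$g_t(x_t-x)\le b_tg_t(y_t-x).$$
Summing proves the first claim. On a transitive schedule, round $t$ can compute $y_s$ and $b_s$ for every $s\in S_t$ by induction on $s$. $\square$

## 5 Bounded predictions under arbitrary schedules

The forecaster of Lemma 1 can make very large predictions. To control the effect of forbidding them, we use a nearly optimal admissible matrix with a bounded spectrum. Lemma 2 in Appendix A provides an admissible $B$ with
$$\operatorname{tr}B\le2\Gamma^2,\qquad B\preceq3nI. \tag{1}$$

**Theorem 1.** *For every schedule and every $\Lambda\ge1$,*
$$V_\Lambda\le3V_\infty+\frac{n\lceil\log_2n\rceil^2}{\Lambda} \tag{2}$$
*and*
$$V_\Lambda\le2\sqrt{nV_\infty}+\frac{2n}{\Lambda^{1/3}}. \tag{3}$$

*Proof.* It suffices to consider $g\in\{-1,1\}^n$. Indeed, a forecaster for such sequences extends to $[-1,1]^n$ by averaging over independent signs with means $g_s$. Its regret bound is preserved, because $x_t$ does not depend on $g_t$ and $|\cdot|$ is convex.

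For a distribution on $\{-1,1\}^n$, let
$$\bar g_t=\mathbb E[g_t\mid(g_s)_{s\in S_t}],\qquad M=\sum_t\mathbb E|\bar g_t|.$$
The best response is $x_t=-\Lambda\operatorname{sign}(\bar g_t)$. By the minimax theorem, $V_\Lambda$ is the maximum over distributions of
$$\mathbb E|g_{1:n}|-\Lambda M. \tag{4}$$

Fix a distribution and an admissible $B$ satisfying (1). For random vectors write $\langle X,Y\rangle_B=\mathbb E X^\top BY$, with seminorm $\|\cdot\|_B$, and put $b=\sqrt{3nM}$. We will use $\sum_t\mathbb E\bar g_t^2\le M$.

*Proof of (2).* Let $L=\lceil\log_2n\rceil$. For $0\le\ell\le L$, split the rounds into consecutive dyadic blocks $I$ of length $2^\ell$, the last possibly shorter. Let $g_I$ be $g$ with the entries outside $I$ set to zero, and let $Q_\ell=\sum_I\|g_I\|_B^2$. Then $Q_0=\operatorname{tr}B$ and $Q_L\ge\mathbb E g_{1:n}^2$.

Consider the pairs $(I,I')$ of level-$\ell$ blocks that merge at level $\ell+1$, with $I$ first. For $t\in I'$, the entry $(Bg_I)_t$ is a function of $(g_s)_{s\in S_t}$. Therefore, by Cauchy–Schwarz and (1),
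$$Q_{\ell+1}-Q_\ell=2\sum_{(I,I')}\langle g_{I'},g_I\rangle_B=2\sum_{(I,I')}\langle\bar g_{I'},g_I\rangle_B\le2b\sqrt{Q_\ell}.$$
Thus $\sqrt{Q_{\ell+1}}\le\sqrt{Q_\ell}+b$, which gives
$$\mathbb E|g_{1:n}|\le\sqrt2\,\Gamma+L\sqrt{3nM}.$$
Maximizing over $M$ bounds (4) by $\sqrt2\,\Gamma+3nL^2/(4\Lambda)$. Lemma 1 now gives (2).

*Proof of (3).* Let $(g',\bar g')$ be an independent copy of $(g,\bar g)$. Define $P_t=g_tg'_t$, $U_t=\bar g_tg'_t$ and $U'_t=g_t\bar g'_t$. Then
$$\langle P-U,P-U'\rangle_B=\sum_{s,t}B_{ts}\,\mathbb E[(g_t-\bar g_t)g_s]\;\mathbb E[g'_t(g'_s-\bar g'_s)].$$
For adjacent rounds, the first expectation vanishes if $s<t$ and the second if $t<s$. For $s=t$, both lie in $[0,1]$. So the sum is at most $\operatorname{tr}B$.

Since $\|U\|_B,\|U'\|_B\le b$, we obtain $\|P\|_B^2-2b\|P\|_B-b^2\le2\Gamma^2$. Hence $\|P\|_B\le\sqrt2\,\Gamma+(1+\sqrt2)b$. On the other hand,
$$\|P\|_B^2\ge\mathbb E P_{1:n}^2=\sum_{s,t}(\mathbb E g_sg_t)^2\ge\frac{(\mathbb E g_{1:n}^2)^2}{n^2}.$$
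Combining these inequalities,
$$\mathbb E|g_{1:n}|\le1.2\sqrt{n\Gamma}+2.1\,n\,(M/n)^{1/4}.$$
Finally, $2.1u^{1/4}-\Lambda u\le2\Lambda^{-1/3}$ for all $u\ge0$. Together with (4) and Lemma 1, this proves (3). $\square$

## 6 Schedules on which projection is costly

We need graphs with two properties. The adjacency matrix should be almost positive semidefinite, so that Lemma 1 applies to plain gradient descent. There should also be a correlated random field whose values on any one neighborhood look like an i.i.d. sample.

**Proposition 2.** *Let $q\ge2$ be a power of two, let $m,r\ge2$ be integers, and put*
$$N=q^{m^r},\qquad D=\frac{q^m-1}{q-1},\qquad\rho=1-\Big(1-\frac1q\Big)^{r-1},\qquad\beta=7\sqrt{D\ln N}.$$
*There is a $D$-regular graph $H$ on $N$ vertices with the following properties.*

*(a) Its adjacency matrix satisfies $A+\beta I\succeq(D/N)J$.*

*(b) There are jointly Gaussian standard normal variables $(Z_v)$ such that, for every vertex $v$, the values at the neighbors of $v$ are conditionally i.i.d. $\mathcal N(\rho Z_v,1-\rho^2)$ given $Z_v$.*

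Property (b) reduces the choice of a forecaster to the choice of a single function of one variable.

**Definition 1** (Local game). *Let $\mathcal E(\rho,\Lambda)$ be the infimum of all $\varepsilon$ for which some measurable $\varphi:[-1,1]\to[-\Lambda,\Lambda]$ satisfies*
$$|\mu|+\mu\varphi(\mu)\le\varepsilon\quad\text{for all }\mu\in[-1,1], \tag{5}$$
$$\mathbb E\big[F(Z)\,\varphi(T_\rho F(Z))\big]\le\varepsilon\quad\text{for all measurable }F:\mathbb R\to[-1,1]. \tag{6}$$

Note that $0\le\mathcal E\le1$. The linear rule $\varphi(\mu)=-\Lambda\mu$ achieves $\varepsilon=1/(4\Lambda)$, because $T_\rho$ is positive semidefinite on $L^2$. A bounded rule, however, is naturally tested against $L^1$ functions, and on $L^1$ the operator has negative eigenvalues. As a result, no rule does much better than the linear one when $\rho$ is close to 1.

**Proposition 3.** *Let $\Lambda\ge1$.*

*(a) If $\rho=e^{-\tau}$ with $0<\tau<1/4$, then $\mathcal E(\rho,\Lambda)\ge c_\tau\Lambda^{-(1+4\tau)/(1-4\tau)}$, where $c_\tau>0$ depends only on $\tau$.*

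*(b) If $\rho\le1/2$, then $\mathcal E(\rho,\Lambda)\ge\rho/(2^{10}\Lambda^3)$.*

Both propositions are proved in Appendix B.

**Theorem 2.** *List the vertices of $H$ in any order as the rounds $1,\dots,n=N$, and let $S_t$ be the earlier neighbors of $t$. For a suitable $\eta$, the forecaster $x_t=-\eta\sum_{s\in S_t}g_s$ has regret at most $3n(\ln n/D)^{1/4}$. On the other hand, $V_\Lambda\ge n\,\mathcal E(\rho,\Lambda)$.*

*In particular, each of the following holds on an infinite family of schedules, for all $\Lambda\ge1$ simultaneously.*

*(i) For any fixed $\gamma>0$, with $c>0$ and $r$ depending only on $\gamma$,*
$$V_\Lambda\ge\frac{c\,n}{\Lambda^{1+\gamma}},\qquad V_\infty\le n\,2^{-(1/4-o(1))(\log_2n)^{1/r}}.$$

*(ii)* $V_\Lambda\ge n/(2^{11}\Lambda^3)$ *and* $V_\infty\le n\,2^{-(1/4-o(1))\sqrt{\log_2n}}$.

*(iii)* $V_\Lambda\ge n^{0.99}/(2^{10}\Lambda^3)$ *and* $V_\infty\le3n^{0.9775}(\ln n)^{1/4}$.

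*Proof.* The matrix $B=(N/D)(A+\beta I)$ is admissible and has trace $7n^2\sqrt{\ln n/D}$. Lemma 1 gives the upper bound.

Now take a forecaster with range $\Lambda$ and worst-case regret $\varepsilon n$. Let $\varphi_t(\mu)$ be the expectation of $x_t$ when the gradients visible to round $t$ are i.i.d. signs with mean $\mu$. Put $\varphi=\frac1n\sum_t\varphi_t$. We test the forecaster in two environments.

First, let all gradients be i.i.d. signs with mean $\mu$. Then $\mathbb E g_tx_t=\mu\varphi_t(\mu)$ and $\mathbb E|g_{1:n}|\ge n|\mu|$. This gives (5).

Second, draw the field $(Z_t)$ of Proposition 2. Given the field, let the $g_t$ be independent signs with means $F(Z_t)$. Given $Z_t$ alone, the gradients visible to round $t$ are i.i.d. signs with mean $T_\rho F(Z_t)$, and they are independent of $g_t$. Hence
$$\mathbb E g_tx_t=\mathbb E\big[F(Z)\varphi_t(T_\rho F(Z))\big].$$
Summing over $t$ gives (6). Therefore $\varepsilon\ge\mathcal E(\rho,\Lambda)$.

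For (i), take $q=2$, so that $\rho=1-2^{1-r}$. Fix $r$ so large that $\tau<1/4$ and the exponent in Proposition 3(a) is at most $1+\gamma$, and let $m\to\infty$. For (ii), take $q=r=2$ and use Proposition 3(b). For (iii), take $r=2$, $m=10$ and $q\to\infty$, so that $n=q^{100}$, $\rho=1/q$ and $D\ge q^9$. $\square$

Part (i) shows that the exponent in (2) is optimal. For $a>1$, no bound of the form
$$V_\Lambda\le(\log n)^{O(1)}\,(V_\infty+n/\Lambda^a)$$
can hold for all schedules. To see this, choose $\gamma<a-1$ and let $\Lambda$ be a large power of $\log n$. Combining (3) with part (ii) also settles the qualitative question.

**Corollary 1.** *Let $\Lambda_n\ge1$ be non-decreasing. The implication "$V_\infty=o(n)\Rightarrow V_{\Lambda_n}=o(n)$" holds for all families of schedules if and only if $\Lambda_n\to\infty$.*

The lower bound also affects problems that have no constraint, if the feedback is the whole loss function. A subgradient at the played point carries information about that point, whereas the function carries none.

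**Corollary 2.** *Consider unconstrained prediction with 2-Lipschitz convex losses on $\mathbb R$ and comparators in $[-1,1]$, on the schedules of Theorem 2(ii). The minimax regret is $o(n)$ if the feedback is a subgradient at the played point. It is $\Omega(n)$ if the feedback is the loss function.*

*Proof.* With subgradients, linearization gives regret at most $2V_\infty$. For the second claim, use $f_t(x)=g_tx+\max\{|x|-1,0\}$. Observing $f_t$ is equivalent to observing $g_t$, and projecting onto $[-1,1]$ never increases $f_t$. So the regret is at least $V_1$. $\square$

Finally, the separation persists on a fixed network at arbitrarily long horizons. Let the vertices of $H$ be agents, each active in $k\ge1$ rounds, in any fixed order. Thus $n=kN$. The active agent $v_t$ sees all earlier gradients of its own and of its neighbors.

**Theorem 3.** *For this schedule,*
$$V_\infty\le3\Big(\frac{\ln N}{D}\Big)^{1/4}\sqrt{Nn},\qquad V_\Lambda\ge\frac{\mathcal E(\rho,\Lambda)^2}{4\Lambda}\sqrt{Nn}.$$

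*Proof.* For the upper bound, apply Lemma 1 with $B_{st}=(N/D)(A+\beta I)_{v_sv_t}$.

For the lower bound, draw one sign $Y_v$ per agent from either environment in the proof of Theorem 2. Given these, let the $g_t$ be independent signs with means $\kappa Y_{v_t}$, where $\kappa\in(0,1]$.

Suppose that $Y_{v_t}=y$ and that the neighbors' signs are i.i.d. with mean $\mu$. The expected prediction can then be written as $\varphi_t(\mu)+y\,\psi_t(\mu)$, with $|\varphi_t|\le\Lambda$. Changing $y$ changes only the law of the agent's own past gradients. By the Bhattacharyya bound, the two laws have total variation distance at most
$$\sqrt{1-(1-\kappa^2)^k}\le\kappa\sqrt k .$$
Hence $|\psi_t|\le\Lambda\kappa\sqrt k$.

We have $\mathbb E g_tx_t=\kappa\,\mathbb E Y_{v_t}x_t$, and $\mathbb E|g_{1:n}|\ge\kappa n|\mu|$ in the first environment. So a forecaster with worst-case regret $R$ yields a function $\varphi=\frac1n\sum_t\varphi_t$ satisfying (5) and (6) with
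$$\varepsilon=\frac R{\kappa n}+\Lambda\kappa\sqrt k .$$
Choosing $\kappa=\mathcal E(\rho,\Lambda)/(2\Lambda\sqrt k)$ gives the claim. $\square$

For $q=r=2$ we get $V_1\ge2^{-24}\sqrt{Nn}$, while agents who never communicate already achieve $\sqrt{Nn}$. On these networks, sharing losses gains only a constant factor under the constraint, and a factor $2^{\Omega(\sqrt{\log N})}$ without it.

Proposition 2(a) also bounds the Lovász number of $H$:
$$\alpha(H)\le\vartheta(H)\le\lambda_{\max}\big(J-(N/D)A\big)\le N\beta/D .$$
Taking $r=2$, $m=18$ and $q\to\infty$ therefore gives $V_1\ge N^{1/144-o(1)}\sqrt{\vartheta(H)\,n}$.

## 7 Conclusion and future work

Projection is free under delayed feedback because delay schedules are transitive. For general schedules, restricting predictions to range $\Lambda$ costs about $n/\Lambda$ in the worst case, and the exact constraint can destroy learnability.

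Three questions remain. The forecaster in Theorem 1 comes from a minimax argument, and we do not know an efficient one. We do not know whether the logarithms in (2) are necessary. Finally, the exponents $1/80$ and $1/144$ are unlikely to be optimal, and we do not know whether $V_1=\Omega(n)$ is compatible with $V_\infty\le n^{1-c}$ for a constant $c>0$.

## A Technical lemmas

**Lemma 2.** *Every schedule has an admissible matrix $B$ with $\operatorname{tr}B\le2\Gamma^2$ and $B\preceq3nI$.*

*Proof.* Let $\mathcal P$ be the set of $p\in\mathbb R^n$ for which some $W\succeq pp^\top$ has diagonal $p$ and vanishes on distinct non-adjacent pairs. This set is a compact subset of $[0,1]^n$, and it is convex by Schur complements.

The formula $B_{st}=W_{st}/(p_sp_t)$ is a bijection between such pairs $(p,W)$ with $p>0$ and admissible matrices. Under it, $B_{tt}=1/p_t$. In particular, some $p^*\in\mathcal P$ has $\sum_t1/p_t^*=\Gamma^2$.

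Let $p>0$ minimize
$$\sum_t\Big(\frac n{\Gamma^2p_t}-\ln p_t\Big)$$
over $\mathcal P$. Let $B$ be a corresponding admissible matrix, and put $u=\operatorname{tr}B/\Gamma^2$. First-order optimality gives
$$\frac n{\Gamma^2}\sum_t\frac{p'_t}{p_t^2}+\sum_t\frac{p'_t}{p_t}\le n(u+1)\qquad\text{for all }p'\in\mathcal P. \tag{7}$$
For $p'=p^*$, Cauchy–Schwarz shows that the first term is at least $nu^2$. Thus $u^2\le u+1$, and $u\le2$.

Write $B$ as the Gram matrix of vectors $v_t$, and let $c$ be any unit vector. Put
$$w_t=p_t\langle c,v_t\rangle v_t,\qquad p'_t=p_t\langle c,v_t\rangle^2 .$$
Then $\|w_t\|^2=\langle c,w_t\rangle=p'_t$, so the Gram matrix of $(w_t)$ certifies that $p'\in\mathcal P$. By (7), $\sum_t\langle c,v_t\rangle^2\le3n$. Since $c$ was arbitrary, $B\preceq3nI$. $\square$

## B Missing proofs

### Proof of Proposition 2

The vertex set is the tensor space $(\mathbb F_q^m)^{\otimes r}$. Let $a_1,\dots,a_D$ represent the one-dimensional subspaces of $\mathbb F_q^m$. Independently draw a uniform permutation $\pi$ of $\{1,\dots,D\}$ and uniform nonzero scalars $c_i$. Set
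$$b_i=c_ia_{\pi(i)},\qquad d_i=a_i^{\otimes(r-1)}\otimes b_i ,$$
and join each $v$ to $v+d_1,\dots,v+d_D$. The $d_i$ are distinct and nonzero, and the characteristic is two. So this is a simple undirected $D$-regular graph. Let $\chi:\mathbb F_q\to\{-1,1\}$ be a nontrivial additive character.

*(a)* The eigenvalues of $A$ are $\sum_i\chi(Y(d_i))$, where $Y$ ranges over the $N$ linear functionals on the tensor space. For fixed $Y$ and $i$, the map $b\mapsto Y(a_i^{\otimes(r-1)}\otimes b)$ is linear, and $b_i$ is uniform on the nonzero vectors. Hence each term has mean $1$ or $-1/(q^m-1)$, and the eigenvalue has mean at least $-1$.

Expose the pairs $(\pi(i),c_i)$ one at a time. Two choices at step $i$ can be coupled by a transposition so that at most two terms of the sum differ. The martingale increments are therefore at most 4 in absolute value.

By Azuma's inequality, the eigenvalue is below $-1-\sqrt{32D\ln N}$ with probability at most $1/N$. A union bound over the $N-1$ nonzero functionals gives an outcome with all eigenvalues at least $-\beta$. The constant vector has eigenvalue $D$, so (a) follows.

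*(b)* Fix this outcome. Let $X=X_1\otimes\dots\otimes X_r$, where the $X_j$ are independent uniform linear functionals on $\mathbb F_q^m$. The kernel
$$K(u,v)=\mathbb E\,\chi(X(u))\chi(X(v))$$
is positive semidefinite with unit diagonal. Let $(Z_v)$ be centered Gaussian with covariance $K$.

We have $X(d_i)=X_1(a_i)\cdots X_{r-1}(a_i)X_r(b_i)$. Averaging over $X_r$ first,
$$K(v,v+d_i)=\mathbb P\big(X_1(a_i)\cdots X_{r-1}(a_i)=0\big)=\rho .$$
For $i\ne j$, the vectors $a_i,a_j$ are linearly independent, and so are $b_i,b_j$. Thus $X(d_i)$ and $X(d_j)$ are independent, and $K(v+d_i,v+d_j)=\rho^2$.

It follows that the Gaussian variables $Z_{v+d_i}-\rho Z_v$ have variance $1-\rho^2$ and are uncorrelated with each other and with $Z_v$. This proves (b). $\square$

### Proof of Proposition 3(a)

Write $T=T_\rho$, and suppose that $\varphi$ satisfies (5) and (6). Average (5) over $\mu=TF(Z)$ and add $\lambda\in[0,1]$ times (6). For every $F$ with $|F|\le1$, this gives
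$$2\varepsilon\ge\|TF\|_1-\Lambda\|TF+\lambda F\|_1. \tag{8}$$
We will obtain $F$ by truncating an eigenfunction of $T$ with eigenvalue $-\lambda$.

For $k\ge3$, using the principal branch of the power, define
$$\psi(\xi)=(\xi/k)^{k^2+i\pi/\tau}\,e^{(k^2-\xi^2)/2},\qquad w(z)=\int_0^\infty\operatorname{Re}\psi(\xi)\cos(\xi z)\,d\xi ,$$
and let $G(z)=\sqrt{2\pi}\,e^{z^2/2}w(z)$.

*Size of $G$.* Write the cosine as the average of $e^{\pm i\xi|z|}$. Rotate the respective contours to $\xi=ue^{\pm i\theta}$, where $0\le\theta\le\pi/6$. Gaussian decay in this sector justifies the rotation. With $s=\sin\theta\in[0,1/2]$ and $C_0=e^{\pi^2/(6\tau)}$, we get
$$|w(z)|\le C_0\int_0^\infty(u/k)^{k^2}\exp\Big(\frac{k^2}2-\frac{(1-2s^2)u^2}2-su|z|\Big)du. \tag{9}$$
Since $(u/k)^{k^2}\le e^{k(u-k)}$, the integrand at $|z|=2ks$ is at most
$$\exp\big(-(\tfrac12-s^2)(u-k)^2-s^2k^2\big)\le e^{-(u-k)^2/4}\,e^{-z^2/4}. \tag{10}$$
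For $|z|\le k$, choose $s=|z|/(2k)$. This gives $|w(z)|\le2\sqrt\pi\,C_0e^{-z^2/4}$.

For $|z|>k$, choose $s=1/2$. Integrating (9) over these $z$ multiplies the integrand at $|z|=k$ by $4/u$. By (10), the range $u\ge1$ contributes at most $8\sqrt\pi\,C_0e^{-k^2/4}$. The range $u<1$ contributes at most $4C_0k^{-k^2}e^{k^2/2}\le4C_0e^{-k^2/4}$.

Put $C=20C_0$ and $G_0=G\,\mathbb I\{|z|\le k\}$. We have shown that
$$|G_0|\le Ce^{k^2/4},\qquad\|G-G_0\|_1\le\zeta:=Ce^{-k^2/4}. \tag{11}$$

*The eigenvalue equation.* As $w$ is integrable, Fourier inversion gives
$$\hat w(\xi):=\mathbb E[G(Z)e^{-i\xi Z}]=\pi\operatorname{Re}\psi(|\xi|).$$
In particular, $\|G\|_1\ge\hat w(k)=\pi$. The pair $(Z,\rho Z+\sqrt{1-\rho^2}Z')$ is exchangeable, and $\rho^{i\pi/\tau}=-1$. Hence
$$\mathbb E[TG(Z)e^{-i\xi Z}]=e^{-(1-\rho^2)\xi^2/2}\,\hat w(\rho\xi)=-e^{-\tau k^2}\hat w(\xi).$$
By uniqueness of Fourier transforms, $TG=-\lambda G$ almost everywhere, with $\lambda=e^{-\tau k^2}$.

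*Conclusion.* By (11), $\|TG_0\|_1\ge\pi\lambda-\zeta$ and $\|TG_0+\lambda G_0\|_1\le2\zeta$. Applying (8) to $F=G_0/(Ce^{k^2/4})$ gives
$$2\varepsilon\ge\frac{\pi\lambda-3\Lambda\zeta}{Ce^{k^2/4}}.$$
Choose $k$ so that $e^{(1/4-\tau)k^2}=3C\Lambda$. Then $k\ge3$ and $3\Lambda\zeta=\lambda$. Therefore
$$\varepsilon\ge C^{-1}e^{-(1/4+\tau)k^2}=C^{-1}(3C\Lambda)^{-(1+4\tau)/(1-4\tau)}.\qquad\square$$

### Proof of Proposition 3(b)

Let $\delta=1/(8\Lambda)$. Let $F$ be the odd function that equals $-1$ on $[\delta,2\delta]$, equals $8\delta^2$ on $[1,\infty)$, and vanishes elsewhere on $[0,\infty)$. Put $\sigma^2=1-\rho^2\ge3/4$, and let $p_\sigma$ be the $\mathcal N(0,\sigma^2)$ density. For $0<z\le1$ and $a=\rho z/\sigma^2$,
$$T_\rho F(z)=2e^{-\rho^2z^2/(2\sigma^2)}\int_0^\infty F(y)\sinh(ay)\,p_\sigma(y)\,dy .$$
Since $\sinh(ay)/y$ increases in $y$, the signs of $F$ give $F(y)\sinh(ay)\ge F(y)\,y\sinh a$ for all $y>0$. Also,
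$$\int_0^\infty F(y)\,y\,p_\sigma(y)\,dy\ge\frac{\delta^2}{\sigma\sqrt{2\pi}}\Big(8\sigma^2e^{-1/(2\sigma^2)}-\frac32\Big)\ge0.6\,\delta^2 .$$
Hence $T_\rho F(z)\ge1.2\,e^{-1/6}\rho z\delta^2\ge\rho z\delta^2$. On $I=\{\delta\le|z|\le2\delta\}$, therefore, $T_\rho F$ has the opposite sign to $F$ and absolute value at least $\rho\delta^3$.

Suppose that (5) and (6) hold with $\varepsilon\le\rho\delta^3/2$. By (5), $F\cdot\varphi(T_\rho F)\ge1/2$ on $I$. Then (6) gives
$$\varepsilon\ge\tfrac12\mathbb P(Z\in I)-8\Lambda\delta^2\,\mathbb P(|Z|\ge1)\ge0.38\,\delta-0.32\,\delta>\rho\delta^3/2,$$
a contradiction. Thus $\mathcal E(\rho,\Lambda)\ge\rho\delta^3/2=\rho/(2^{10}\Lambda^3)$. $\square$
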